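# What It Costs to Check Whether Low-Rank Compression Changed the Equilibrium Set

Claude

*Autonomous unpublished manuscript*

## Abstract

One strategy pair from a compressed zero-sum game can be checked on the original matrix with two matrix-vector products. We determine the cost of checking the whole equilibrium set. For games with $n$ actions per player and fixed $\delta$, the Euclidean Hausdorff distance between two equilibrium sets can be located in an interval of length $\delta$ in time $n^{8/(27\delta^2)+O(1)}$, times a polynomial in the bit length. Under the Strong Exponential Time Hypothesis (SETH), the constant $8/27$ is optimal. This holds even when the second game is the truncated SVD of the first, at a rank depending only on $\delta$ and with spectral error at most $1/n$. When the original game has a unique equilibrium, the optimal constant under SETH is $1/8$, with the truncation rank now allowed to grow. In the $\ell_1$ metric, where the largest possible distance is 4, it is NP-hard to distinguish distance at most $1/n$ from distance at least $4-\xi$, for any fixed $\xi>0$. Exact equality of the two sets is nevertheless decidable in polynomial time.

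## 1 Introduction

Truncating the singular value decomposition (SVD) of a payoff matrix can move its equilibria by a constant while barely changing its entries. Anonymous (2027), our source paper, proves this and responds with two guarantees. *Output fidelity* says that one returned strategy pair has small exploitability, and it has a cheap certificate that applies to every game. *Set fidelity* says that the equilibrium set survives, and it is proved only under sufficient conditions on a face and its margin.

The natural improvement would be a set-level certificate that also applies to every game. Given $M$ and its compression $\widehat M$, it would report how far the equilibrium set moved. We call such a procedure an *audit*. Linear programming already decides whether the set moved at all, so an efficient audit looks plausible.

We show how far this improvement can go in each of the source paper's two metrics. In the Euclidean metric it is possible at every fixed accuracy, with an exponent that we determine up to an additive constant under SETH. In the $\ell_1$ metric, even the coarsest audit is NP-hard.

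Our contributions are:

- **An audit for every pair of games.** It solves $O_\delta(n^{\lfloor 8/(27\delta^2)\rfloor+1})$ linear and convex quadratic programs. The constant $8/27$ becomes $1/8$ if one game has a unique equilibrium (Theorem 4.1).
- **Matching lower bounds for SVD truncation.** Under SETH neither constant can be lowered. Under nondeterministic SETH, supplying a proof to a deterministic verifier does not help (Theorem 4.2).
- **A nearly maximal hardness gap in $\ell_1$.** It is NP-hard to tell whether truncation left the set almost unchanged or created an equilibrium almost disjoint from every true one (Theorem 4.3).

## 2 Related Work

König (2014) proves that exact Hausdorff distance between inequality-described polytopes is NP-hard, and W[1]-hard in the dimension, for $\ell_p$ with integer $p$. Brieden (2002) gives multiplicative hardness for norm maximization over polytopes. These results do not determine the cost of a fixed additive error inside the simplex. For that regime, the standard tool is Maurey's sparse approximation (Pisier, 1981), used algorithmically by Barman (2015). Enumerating sparse vectors and projecting them onto each strategy set gives an audit with exponent $2/\delta^2+O(1)$. We reduce the leading constant by a factor of $27/4$ and show, under SETH, that this is final. Golowich (2026) proves nearly tight conditional bounds for a different task, finding one approximate equilibrium of a general-sum game.

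Our reduction builds on the distributed PCP method of Abboud et al. (2017) and its multiparty form (Karthik et al., 2018). The polynomial test is a variant of the protocol of Aaronson & Wigderson (2009). Checking encoded data through linear queries is an idea from Ames et al. (2017) and Boneh et al. (2019). Here the code's rate is chosen to match a geometric upper bound exactly.

Games with prescribed optimal-strategy polytopes go back to Bohnenblust et al. (1950) and Gale & Sherman (1950). We need to prescribe two equilibrium sets at once, while making one matrix exactly the truncated SVD of the other.

## 3 Problem Setup

Let $M$ be a rational payoff matrix with at most $n$ rows and columns. The row player maximizes. Write $X(M)$ and $Y(M)$ for the optimal-strategy polytopes, and $\mathrm{NE}(M)=X(M)\times Y(M)$. For $\widehat M$ of the same shape, let $D$ and $D_1$ be the Hausdorff distances between $\mathrm{NE}(M)$ and $\mathrm{NE}(\widehat M)$ in the Euclidean and $\ell_1$ norms on concatenated pairs. Then $D\le D_1\le4$. Unlabelled vector norms are Euclidean.

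**Audits.** A *$\delta$-audit* receives $(M,\widehat M)$ and returns an interval of length $\delta$ containing $D$. Testing $D=0$ is easy: compute both game values, then test each defining inequality of one set over the other by linear programming.

**Truncation pairs.** Following the source paper, $\mathrm{Blind}_k(M)$ is the rank-$k$ truncated SVD. A *truncation pair of rank $k$* consists of $n\times n$ rational matrices with $O(\log n)$-bit entries such that

$$\widehat M=\mathrm{Blind}_k(M),\qquad \|M\|_2\le1,\qquad \sigma_k(M)>0,\qquad \sigma_{k+1}(M)\le\sigma_k(M)/n .$$

The truncation is therefore unambiguous and has spectral error at most $1/n$.

**Hypotheses.** SETH states that for every $\gamma>0$ there is a $q$ such that $q$-SAT on $N$ variables has no deterministic $O(2^{(1-\gamma)N})$-time algorithm (Impagliazzo & Paturi, 2001). Nondeterministic SETH makes the same assertion about nondeterministic algorithms for unsatisfiability (Carmosino et al., 2016).

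## 4 Theory

**The Exponent of a Euclidean Audit.** The upper bound needs no margin, conditioning, or relation between the matrices.

**Theorem 4.1** (Auditing). *Fix a rational $\delta>0$. There is a deterministic $\delta$-audit with running time $O_\delta(n^R)$ times a fixed polynomial in the input length, where*

$$R=\Big\lfloor \frac{8}{27\delta^2}\Big\rfloor+1 .$$

*If one of the games has a unique equilibrium, then $R=\lfloor 1/(8\delta^2)\rfloor+1$ suffices.*

**Theorem 4.2** (Both constants are optimal). *Assume SETH. Fix a rational $\delta\in(0,1/5]$ and $\gamma>0$. No deterministic algorithm solves either problem below in time $O(n^{R-\gamma})$.*

*(a) With $R=\lceil 8/(27\delta^2)\rceil$: given a truncation pair of rank $3R-1$, distinguish $D\le1/n$ from $D>\delta+1/n$.*

*(b) With $R=\lceil 1/(8\delta^2)\rceil$: given a truncation pair in which $M$ has a unique equilibrium, distinguish $D\le t_\delta$ from $D>t_\delta+\delta$, for a suitable constant $t_\delta$.*

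*Under nondeterministic SETH, no nondeterministic algorithm with this running time accepts all the close pairs and none of the far pairs.*

A $\delta$-audit solves both problems. The two theorems have the same $R$ unless the number being rounded is an integer, when they differ by one.

**The $\ell_1$ Metric.** Here the hardness gap covers almost the entire range of the distance.

**Theorem 4.3** (Nearly maximal gap). *For every fixed $\xi\in(0,1)$, it is NP-hard to distinguish truncation pairs with $D_1\ge4-\xi$ from those with $D_1\le1/n$. Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time checkable, polynomial-length certificate system accepts all pairs of the second kind and none of the first.*

Thus, unless $\mathrm{NP}=\mathrm{coNP}$, any efficiently checkable sufficient condition for $\ell_1$ set fidelity must miss some almost perfect compressions. Theorems 4.2(a) and 4.3 also apply to the source paper's face-anchored compressor, FACE. On our instances, FACE anchored at the true maximal supports returns the same $\widehat M$ (Appendix A.4).

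**Hiding a Displaced Equilibrium.** In the hard games of Theorem 4.2, a satisfying assignment creates an equilibrium strategy that is essentially uniform on $K$ actions. These actions spell a codeword, and any $R$ of them determine it. The construction lets a competing strategy place only about $(R-1)/K$ of its mass on them. The resulting displacement per player is about

$$\frac{1-(R-1)/K}{\sqrt K}.$$

Its maximum, at $K=3(R-1)$, is $\sqrt{4/(27(R-1))}$. Displacing both players turns $4/27$ into $8/27$. In the unique-equilibrium construction the gap is instead $(1-\sqrt{(R-1)/K})/\sqrt K$, which is maximized at $K=4(R-1)$ and leads to $1/8$.

All three reductions pass through one object. For an alphabet $\Sigma$, let

$$\Pi=\Big\{p\in\mathbb R_{\ge0}^{[K]\times\Sigma}:\ \sum_{z\in\Sigma}p(b,z)=1/K\ \text{ for all }b\Big\}.$$

Its center is the uniform vector $p^0$. Its vertices are the vectors $p^u$, for words $u\in\Sigma^K$, that put mass $1/K$ on each $(b,u_b)$.

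**Definition 4.4** (Score table). A score table is a family of vectors $a_{\alpha g\beta c}\in\mathbb Z_{\ge0}^{[K]\times\Sigma}$, indexed by a product of four nonempty finite sets, with $\langle a_{\alpha g\beta c},p\rangle\le1$ on $\Pi$. Its size $T$ is the number of index tuples. With uniform expectations, its score is

$$s(p)=\mathbb E_\alpha\max_g\,\mathbb E_\beta\max_c\,\langle a_{\alpha g\beta c},p\rangle=\max_{a\in Q}\langle a,p\rangle .$$

Here $Q$ is the set of expected vectors obtained by choosing $g$ after seeing $\alpha$, and $c$ after seeing $(\alpha,g,\beta)$, possibly at random. The table is *$\theta$-sound* if $s\le\theta$ on $\Pi$. It is *complete* if some $a\in Q$ and some word $u$ satisfy $a(b,u_b)\ge1$ for all $b$.

**Lemma 4.5** (Formulas to tables). *Fix $q$, integers $K\ge R\ge2$, and $\varepsilon>0$. For large $N$, a $q$-CNF formula with $N$ variables and $O(N)$ clauses can be converted in time $2^{N/R+o(N)}$ into a table with $|\Sigma|=\Theta(2^{N/R})$ and $T=2^{o(N)}$. The table is complete if the formula is satisfiable, and $(\frac{R-1}{K}+\varepsilon)$-sound otherwise.*

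**Lemma 4.6** (Tables to games). *Fix rational $\theta,\varepsilon\in(0,1/2)$. From a table with $|\Sigma|\ge1/\theta$, one can build each of the following truncation pairs in time $O(n^3\operatorname{polylog}n)$, where $K|\Sigma|\le n=O(K|\Sigma|+T)$.*

*(a) A pair of rank $K+2$. If the table is $\theta$-sound, then $D_1\le1/n$. If it is complete, then $D\ge\lambda\sqrt{2/K}$ and $D_1\ge4\lambda$, where $\lambda=1-\theta-\varepsilon-1/n$.*

*(b) A pair in which $M$ has a unique equilibrium. If the table is $\theta$-sound, then $D\le\sqrt{2(\theta+|\Sigma|^{-1})/K}+2/n$. If it is complete, then $D\ge\sqrt{2(1-|\Sigma|^{-1})/K}-2/n$.*

All proofs are in Appendix A.

## 5 Method

**A List Whose Convex Hull Is Accurate.** Distance to a convex set is a convex function. An audit therefore needs only a list $V$ of optimal strategies whose convex hull approximates the strategy set. The list itself need not be a net.

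Fix an integer $t\ge2$ and put $\rho=1/t$. A *box* on $S\subseteq[n]$ confines each coordinate in $S$ to one of the intervals $[j\rho,(j+1)\rho]$, $0\le j<t$.

**Algorithm 1** Listing strategies of a polytope $X\subseteq\Delta_n$

1. Set $V=\emptyset$. For every $S$ with $|S|\le R$ and every box on $S$, call Explore on that box at depth 1.
2. Explore, given a box on $S$ and a depth $j$:
   - Find a point $x\in X$ in the box by linear programming. If there is none, return.
   - Add $x$ to $V$.
   - If $j<t$, call Explore at depth $j+1$ on every extension of the box to $S\cup\{i:x_i>\rho\}$.

Fewer than $t$ coordinates of a strategy exceed $\rho$, so each call has at most $t^t$ children. The algorithm solves $O_{R,t}(n^R)$ programs. Its recursion removes spurious large coordinates without paying another factor of $n$.

**Proposition 5.1** (Hull accuracy). *Every point of $X$ is within $\sqrt{4/(27R)+4\rho}$ of $\operatorname{conv}V$.*

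The list size is optimal without any complexity assumption.

**Proposition 5.2** (The size is attained). *Fix $R\ge2$ and $0\le\eta<\sqrt{4/(27(R-1))}$. Let $X=\{x\in\Delta_n:x_i\le\frac1{3(R-1)}\ \forall i\}$. If $V\subseteq X$ and every point of $X$ is within $\eta$ of $\operatorname{conv}V$, then $|V|=\Omega(n^R)$.*

**A Single Reference Point.** When one equilibrium set is a point, no recursion is needed.

**Proposition 5.3** (Radius accuracy). *Given a nonempty rational polytope $X\subseteq\Delta_n$ and rational $x^\star\in\Delta_n$, solving $O_{R,t}(n^R)$ linear programs yields $v\in X$ with*

$$\|v-x^\star\|\ \ge\ \max_{x\in X}\|x-x^\star\|-\frac1{4\sqrt R}-4\sqrt\rho .$$

## A Proofs

### A.1 Propositions 5.1–5.3 and Theorem 4.1

**Proof of Proposition 5.1.** Fix $\hat x\in X$ and $S$ with $|S|\le R$. Follow a branch that starts on $S$ and whose boxes all contain $\hat x$. Every program on it is feasible, so it produces $t$ points. Let $x^S\in\operatorname{conv}V$ be their average.

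When coordinate $i$ is constrained by the current box, its value is within $\rho$ of $\hat x_i$. While it is unconstrained, it exceeds $\rho$ at most once, since it is constrained from then on. That one step contributes at most $1/t=\rho$ to the average. Hence

$$x^S_i\le\hat x_i+2\rho\quad\text{for all }i,\qquad x^S_i\ge\hat x_i-\rho\quad\text{for }i\in S.$$

Put $\pi_i=\min\{1,R\hat x_i\}$. The polytope $\{\pi\in[0,1]^n:\sum_i\pi_i\le R\}$ has $0/1$ vertices. So there is a random set $S$ with $|S|\le R$ and $\Pr(i\in S)=\pi_i$. Let

$$x=\mathbb E\,x^S,\qquad e=\hat x-x,\qquad b_i=(1-\pi_i)\hat x_i .$$

Then $-2\rho\le e_i\le b_i+\rho$, which implies $e_i^2\le b_i^2+2\rho|e_i|$. This is immediate if $e_i\le b_i$. Otherwise it follows from $e_i^2-b_i^2=(e_i-b_i)(e_i+b_i)$.

Since $y(1-y)^2\le4/27$ on $[0,1]$,

$$b_i^2=\hat x_i\cdot\hat x_i(1-R\hat x_i)_+^2\le\frac{4\hat x_i}{27R}.$$

Summing and using $\|e\|_1\le2$ gives $\|e\|^2\le4/(27R)+4\rho$. □

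**Proof of Proposition 5.2.** Put $K=3(R-1)$ and write $\eta\sqrt K=2/3-\varepsilon$ with $\varepsilon>0$. The uniform distribution on any $K$-set $S$ lies in $X$. Some point of $\operatorname{conv}V$, and hence some $v\in V$, therefore has mass at least $1-\eta\sqrt K=1/3+\varepsilon$ on $S$.

Call a coordinate large if it exceeds $\varepsilon/(2K)$. The large coordinates of $v$ in $S$ carry more than $1/3=(R-1)/K$, so there are at least $R$ of them. Each $v$ has at most $2K/\varepsilon$ large coordinates. It therefore serves only $O(n^{K-R})$ of the $\binom nK$ sets. □

**Proof of Proposition 5.3.** Let $S_0=\{i:x_i^\star>\rho\}$, so $|S_0|<t$. For each $S\supseteq S_0$ with $|S\setminus S_0|\le R$, pick a point of $X$ in every box on $S$ that meets $X$. Return the point farthest from $x^\star$.

Let $x^\circ$ agree with $x^\star$ on $S_0$ and vanish elsewhere, so $\|x^\circ-x^\star\|\le\sqrt\rho$. Given $\hat x\in X$, form $S$ by adding to $S_0$ the $R$ largest remaining coordinates of $\hat x$, or all of them if there are fewer. We claim that

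$$\|\hat x-x^\circ\|-\|(\hat x-x^\circ)_S\|\le\frac1{4\sqrt R}.$$

This is trivial if $S=[n]$. Otherwise let $y$ be the smallest added coordinate. The squared norm of $\hat x-x^\circ$ is at least $Ry^2$ on $S$ and at most $y(1-Ry)$ off $S$. The function $\sqrt{A+B}-\sqrt A$ decreases in $A$ and increases in $B$. So the left side is at most $\sqrt y-\sqrt R\,y\le1/(4\sqrt R)$.

The point $v$ chosen in a box containing $\hat x$ satisfies $\|(v-\hat x)_S\|^2\le\rho\|v-\hat x\|_1\le2\rho$. Replacing $x^\star$ by $x^\circ$ and back costs $2\sqrt\rho$. The total loss is at most $1/(4\sqrt R)+(2+\sqrt2)\sqrt\rho$. □

**Proof of Theorem 4.1.** Write $\vec d(X,X')=\max_{x\in X}\operatorname{dist}(x,X')$. The function $\operatorname{dist}(\cdot,X')$ is convex and 1-Lipschitz. By Proposition 5.1, its maximum over $V$ underestimates $\vec d(X,X')$ by at most $\sqrt{4/(27R)+4\rho}$. Each squared distance is computable in polynomial time (Kozlov et al., 1979). Moreover,

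$$\vec d(X\times Y,X'\times Y')^2=\vec d(X,X')^2+\vec d(Y,Y')^2 .$$

Running Algorithm 1 on all four strategy polytopes thus underestimates $D$ by at most $\sqrt{8/(27R)+8\rho}$. This is less than $\delta$ for a suitable $\rho$ depending only on $\delta$. The slack absorbs the rounding of square roots.

If one set is a point, $D$ is the largest distance from that point to the other set. Proposition 5.3, applied to both players, underestimates it by at most $1/\sqrt{8R}+4\sqrt{2\rho}$. This is again less than $\delta$ for small $\rho$. □

### A.2 Proof of Lemma 4.5

**The code.** Let $\mathbb F$ be a fixed finite field of characteristic 2 with distinct elements $\chi_1,\dots,\chi_K$. For any vector space $W$ over $\mathbb F$, define the Reed–Solomon encoding

$$\mathrm{Enc}:W^R\to W^K,\qquad \mathrm{Enc}(w)_b=\sum_{j=1}^R\chi_b^{\,j-1}w_j .$$

Its restriction to any $R$ positions is a bijection, by the Vandermonde determinant. It also commutes with $\mathbb F$-linear maps applied to every component.

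Set $\Sigma=\mathbb F^L$ with $L=\lceil N/(R\log_2|\mathbb F|)\rceil$. Using an $\mathbb F_2$-basis, read each $w\in\Sigma^R$ as a truth assignment, ignoring surplus bits.

**The polynomial test.** Repeating literals and clauses, arrange the formula in a $d\times d$ array of clauses with exactly $q$ literals each, where $d=O(\sqrt N)$. Take a field $\mathbb G$ of characteristic 2 with $N\le|\mathbb G|<2N$, and distinct $\omega_1,\dots,\omega_d\in\mathbb G$.

Let $\Lambda^w_{il}$ be the polynomial of degree less than $d$ whose value at $\omega_j$ is 1 if literal $l$ of clause $(i,j)$ is false under $w$, and 0 otherwise. For $\alpha\in\mathbb G$, put

$$\Gamma^w_\alpha=\sum_{i=1}^d\alpha^{i-1}\prod_{l=1}^q\Lambda^w_{il}.$$

Its degree is less than $qd$, and

$$\Gamma^w_\alpha(\omega_j)=\sum_i\alpha^{i-1}\,\mathbf 1[w\text{ violates clause }(i,j)].$$

Let $\mathcal G$ be the set of polynomials over $\mathbb G$ of degree less than $qd$ that vanish at every $\omega_j$. If $w$ satisfies the formula, then $\Gamma^w_\alpha\in\mathcal G$ for all $\alpha$. Otherwise this holds for fewer than $d$ values of $\alpha$.

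**A common linear sketch.** Fix $\beta\in\mathbb G$. The values $\Lambda^w_{il}(\beta)$ comprise $qd\log_2|\mathbb G|$ bits, each an $\mathbb F_2$-affine function of $w$. By nondegeneracy of the trace form, each bit has the form

$$\text{constant}+\sum_{j=1}^R\mathrm{Tr}_{\mathbb F/\mathbb F_2}\langle v_j,w_j\rangle,\qquad v_j\in\mathbb F^L.$$

Let $\psi_\beta:\Sigma\to\mathbb F^\ell$ list the inner products with all these vectors, over all bits and all $j$. It is $\mathbb F$-linear, with $\ell=Rqd\log_2|\mathbb G|=O(\sqrt N\log N)$.

Write $\psi_\beta w=(\psi_\beta w_1,\dots,\psi_\beta w_R)$. The formulas above define a polynomial-time computable function $\Phi_{\alpha\beta}:(\mathbb F^\ell)^R\to\mathbb G$ such that

$$\Phi_{\alpha\beta}(\psi_\beta w)=\Gamma^w_\alpha(\beta)\quad\text{for all }w.$$

**The table.** Use indices $\alpha,\beta\in\mathbb G$, $g\in\mathcal G$ and $c\in(\mathbb F^\ell)^R$, and set

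$$a_{\alpha g\beta c}(b,z)=\mathbf 1[\Phi_{\alpha\beta}(c)=g(\beta)]\cdot\mathbf 1[\psi_\beta z=\mathrm{Enc}(c)_b].$$

The entries are 0 or 1, the size is $T=2^{O(\sqrt N\log N)}$, and the construction time is $T|\Sigma|\operatorname{poly}(N)$.

**Completeness.** If $w$ satisfies the formula, take $u=\mathrm{Enc}(w)$ and choose $g=\Gamma_\alpha^w$ and $c=\psi_\beta w$. Every chosen vector equals 1 at every $(b,u_b)$.

**Soundness.** Suppose the formula is unsatisfiable. Since $s$ is convex, it suffices to bound $s(p^u)$ for an arbitrary word $u$, which need not be a codeword. For each $R$-set $I\subseteq[K]$, let $w^I$ be the unique message whose encoding agrees with $u$ on $I$.

Except with probability $2^Kd/|\mathbb G|$ over $\alpha$, none of the polynomials $\Gamma_\alpha^{w^I}$ lies in $\mathcal G$. Fix such an $\alpha$ and any $g\in\mathcal G$. Except with probability $2^Kqd/|\mathbb G|$ over $\beta$,

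$$g(\beta)\ne\Gamma^{w^I}_\alpha(\beta)\quad\text{for every }I.\tag{1}$$

Fix such a $\beta$ and any $c$. Suppose $a_{\alpha g\beta c}(b,u_b)=1$ for all $b$ in some $R$-set $I$. Then $\mathrm{Enc}(c)$ and $\mathrm{Enc}(\psi_\beta w^I)$ agree on $I$, so $c=\psi_\beta w^I$. This gives $g(\beta)=\Phi_{\alpha\beta}(c)=\Gamma^{w^I}_\alpha(\beta)$, contradicting (1). At most $R-1$ positions therefore contribute, and

$$s(p^u)\le\frac{R-1}K+\frac{2^K(q+1)d}{|\mathbb G|}=\frac{R-1}K+O(N^{-1/2}).\qquad\square$$

### A.3 Placing a score table inside a simplex

This subsection prepares both parts of Lemma 4.6. Throughout, "polynomial" means polynomial in the final number $n$ of actions.

**Two linear systems.** View the prefixes of $(\alpha,g,\beta,c)$ as a tree of depth four, with alternating averaging and maximizing nodes. It has $H\le5T$ nodes. Introduce one real variable $h_\nu$ per node, and write $a_\nu$ for the vector at a leaf $\nu$.

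*System (a).* First compute $s(p^0)$. If it exceeds $\theta$, the table is not $\theta$-sound, and we replace it by the table whose only vector is the indicator of one word. That table is complete and has $s(p^0)=1/|\Sigma|\le\theta$. We may thus assume $s(p^0)\le\theta$. Impose:

- $h_\nu\ge\langle a_\nu,p\rangle$ at each leaf;
- $h_\nu\ge h_{\nu'}$ for each child $\nu'$ of a maximizing node $\nu$;
- $h_\nu\ge$ the mean over its children at each averaging node;
- $h_{\rm root}\le\theta+\varepsilon$.

The set of $p\in\Pi$ for which this system is solvable is

$$P_a=\{p\in\Pi:s(p)\le\theta+\varepsilon\}.$$

A solution is given by the subtree scores $h_\nu=s_\nu(p)\in[0,1]$. At $p^0$, all inequalities are strict for $h^0_\nu=s_\nu(p^0)+(\mathrm{height}(\nu)+1)\varepsilon/6$.

*System (b).* Impose:

- $h\ge0$ and $h_{\rm root}\le1$;
- the children of a maximizing node $\nu$ sum to at most $h_\nu$;
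- each child of an averaging node $\nu$ is at most $h_\nu$ divided by the number of children;
- $p\le K^{-1}\sum_{\text{leaves }\nu}h_\nu a_\nu+2p^0$.

When the upper bounds in the first three items are equalities, $h$ gives the reach probabilities of a choice rule from Definition 4.4. Any solution can be raised to one of this form, working down from the root. Since $a_\nu\ge0$, the solvable set is

$$P_b=\{p\in\Pi:\ p\le a/K+2p^0\text{ for some }a\in Q\}.$$

At $p^0$, all inequalities are strict for $h^0_\nu=(2T)^{-\mathrm{depth}(\nu)-1}$.

Each system has $J=O(K|\Sigma|+T)$ inequalities. In each, $h^0\in[0,2]^H$, and every solvable $p$ has a solution in $[0,1]^H$. Write $P$ for the relevant solvable set.

**Storing auxiliary variables in small probabilities.** Put $\zeta=1/(4n)$; the number $n$ will depend only on $K|\Sigma|$, $H$ and $J$. Take $K$ blocks of actions $\{b\}\times\Sigma$ and one auxiliary block of actions $(\nu,\pm)$. Call these $n_0=K|\Sigma|+2H$ actions *active*. Let $U$ be their $n_0\times(K+1)$ block-indicator matrix, and define

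$$\mu=\Big(\frac{1-\zeta}K,\dots,\frac{1-\zeta}K,\zeta\Big),\qquad\Omega=\{x\in\Delta_{n_0}:U^\top x=\mu\}.$$

Let $x^0\in\Omega$ be uniform within each block. For $x\in\Omega$, define

$$p(x)(b,z)=\frac{x_{(b,z)}}{1-\zeta},\qquad h_\nu(x)=h_\nu^0+\frac{2H}\zeta\big(x_{(\nu,+)}-x_{(\nu,-)}\big).$$

Let $Z\subseteq\Omega$ be the set on which $(p(x),h(x))$ satisfies the system. Any $h\in[0,1]^H$ is represented by the nonnegative masses

$$x_{(\nu,\pm)}=\frac{\zeta}{2H}\pm\frac{\zeta(h_\nu-h_\nu^0)}{4H}.$$

Consequently,

$$p(Z)=P,\qquad \|x-(p(x),0)\|_1=2\zeta\quad(x\in\Omega).\tag{2}$$

Block masses are constant on $\Omega$. By subtracting block averages from its coefficients, we can write inequality $j$ as $m_j+\langle f_j,x\rangle\ge0$ with $U^\top f_j=0$. Then $\langle f_j,x^0\rangle=0$, so strict feasibility gives $m_j>0$. The coefficients have a common denominator of polynomial magnitude. After clearing it, $m_j$ and the entries of $f_j$ are polynomially bounded integers.

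Set $F=[f_1,\dots,f_J]$ and

$$B=\mathbf 1m^\top+F,\qquad A_0=I-\frac{\mu\mu^\top}{\|\mu\|^2},\qquad C=UA_0U^\top .$$

The matrix $C$ is positive semidefinite, and

$$\Omega=\{x\in\Delta_{n_0}:Cx=0\},\qquad Z=\{x\in\Omega:B^\top x\ge0\},\qquad B^\top x^0=m>0.$$

We use two elementary facts.

**Lemma A.1** (Bordered games). *Let $C'$ be symmetric, with $C'x^0=0$ and $B'^\top x^0>0$. For any $W$, the game*

$$G=\begin{bmatrix}C'&B'\\-B'^\top&W\end{bmatrix}$$

*has $X(G)=Y(G)=\{(x,0):x\in\Delta_{n_0},\ C'x=0,\ B'^\top x\ge0\}$.*

*Proof.* The strategy $(x^0,0)$ guarantees 0 for either player and strictly punishes every opposing action in the second block. The value is therefore 0, and optimal strategies have the form $(x,0)$. Row optimality says $C'x\ge0$ and $B'^\top x\ge0$. Column optimality says $C'x\le0$ and $B'^\top x\ge0$. Since $x^0>0$ and $\langle x^0,C'x\rangle=0$, either sign condition forces $C'x=0$. □

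**Lemma A.2** (Exact truncation). *Suppose $\widehat M$ has rank $k$, $\widehat M^\top E=0$, $\widehat ME^\top=0$, and $\|E\|_2\le\sigma_k(\widehat M)/n$ with $n\ge2$. Then $M=\widehat M+E$ satisfies $\mathrm{Blind}_k(M)=\widehat M$ and $\sigma_{k+1}(M)\le\sigma_k(M)/n$.*

*Proof.* The summands have orthogonal row spaces and orthogonal column spaces. Their compact SVDs therefore concatenate to a compact SVD of $M$. □

Below, $1/\tau$ is an integer of polynomial magnitude, so all entries have $O(\log n)$ bits. A final division of both matrices by another such integer ensures $\|M\|_2\le1$ and changes no equilibrium. Each construction uses a bounded number of matrix products, which gives the stated running time.

### A.4 Proof of Lemma 4.6(a)

Use system (a), with $n=n_0+J+1$. Put $r=(1,\tau m)\in\mathbb R^{J+1}$ and $E_0=[-\tau^2Fm,\ \tau F]$. Define

$$\widehat M=\begin{bmatrix}C&\mathbf 1r^\top\\-r\mathbf 1^\top&0\end{bmatrix},\qquad E=\begin{bmatrix}0&E_0\\-E_0^\top&0\end{bmatrix},\qquad M=\widehat M+E .$$

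**Spectrum.** We have $\widehat M=\widetilde UA\widetilde U^\top$, where

$$\widetilde U=\begin{bmatrix}U&0\\0&r\end{bmatrix},\qquad A=\begin{bmatrix}A_0&\mathbf 1\\-\mathbf 1^\top&0\end{bmatrix}.$$

The equation $A(v,v')=(y,y')$ has the solution

$$v'=\mu^\top y,\qquad v=(y-v'\mathbf 1)-\big(y'+\mathbf 1^\top(y-v'\mathbf 1)\big)\mu .$$

So $A$ is invertible and $\|A^{-1}\|_2$ is polynomially bounded. The columns of $\widetilde U$ are orthogonal and have length at least 1. Hence $\widehat M$ has rank $k=K+2$ and $\sigma_k(\widehat M)\ge1/\|A^{-1}\|_2$.

By construction, $U^\top E_0=0$ and $E_0r=0$. Thus $E\widetilde U=0$ and $\widetilde U^\top E=0$. For a small enough inverse-polynomial $\tau$, Lemma A.2 applies and $\tau^2\|Fm\|_\infty<1$.

**Equilibria.** Lemma A.1 gives $\mathrm{NE}(\widehat M)=\Omega\times\Omega$, omitting zero coordinates. In $M$, the first border inequality is $1-\tau^2\langle Fm,x\rangle\ge0$, which always holds. The others are $\tau B^\top x\ge0$. Hence $\mathrm{NE}(M)=Z\times Z\subseteq\mathrm{NE}(\widehat M)$.

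If the table is $\theta$-sound, then $P_a=\Pi$. By (2), any $x\in\Omega$ can be moved into $Z$ by changing only its auxiliary block. This gives $D_1\le4\zeta=1/n$.

If the table is complete, with witnesses $a$ and $u$, choose $\hat x\in\Omega$ with $p(\hat x)=p^u$. For every $x\in Z$,

$$\sum_bp(x)(b,u_b)\le\langle a,p(x)\rangle\le s(p(x))\le\theta+\varepsilon .$$

It follows that

$$\sum_{b=1}^K(\hat x-x)_{(b,u_b)}\ge(1-\zeta)(1-\theta-\varepsilon)\ge\lambda .$$

So $\|\hat x-x\|\ge\lambda/\sqrt K$ and $\|\hat x-x\|_1\ge2\lambda$. The equilibrium $(\hat x,\hat x)$ proves both lower bounds. □

**FACE gives the same matrix.** FACE projects $M$ on each side onto the span of the $k$ leading singular vectors and the coordinate vectors of a candidate support. Here the maximal equilibrium supports are the active actions, and both leading singular subspaces equal the range of $\widetilde U$. Both projectors are therefore $\operatorname{diag}(I,rr^\top/\|r\|^2)$. The two-sided projection fixes $\widehat M$, and it removes $E$ because $E_0r=0$.

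### A.5 Proof of Lemma 4.6(b)

Use system (b), with $n=n_0+2J$. Let $\Theta=I-U(U^\top U)^{-1}U^\top$ be the orthogonal projector onto vectors with zero block sums. Then $C\Theta=0$ and $\Theta x^0=0$. Define

$$\widehat M=\begin{bmatrix}C&B&B\\-B^\top&I&0\\-B^\top&0&-I\end{bmatrix},\qquad V_1=\begin{bmatrix}I\\-B^\top\\B^\top\end{bmatrix},\qquad V_2=\begin{bmatrix}I\\B^\top\\-B^\top\end{bmatrix},$$

and $M=\widehat M+E$ with $E=\tau V_1\Theta V_2^\top$.

**Spectrum.** Both $\widehat M^\top V_1$ and $\widehat MV_2$ equal the block column $(C;0;0)$. Hence $\widehat M^\top E=0$ and $\widehat ME^\top=0$.

Put $\widetilde B=[B,B]$ and $W=\operatorname{diag}(I,-I)$. Since $\widetilde BW\widetilde B^\top=0$,

$$\widehat M=\begin{bmatrix}I&\widetilde BW\\0&I\end{bmatrix}\begin{bmatrix}C&0\\0&W\end{bmatrix}\begin{bmatrix}I&0\\-W\widetilde B^\top&I\end{bmatrix}.$$

The nonzero singular values of the middle factor are at least 1, because $A_0$ is an orthogonal projector and $U^\top U\succeq I$. Each outer factor has an inverse of norm at most $1+2\|B\|_2$. The smallest nonzero singular value of $\widehat M$ is thus at least $(1+2\|B\|_2)^{-2}$. Lemma A.2 applies for an inverse-polynomial $\tau$, with $k=K+2J$.

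**Equilibria.** Lemma A.1 gives $\mathrm{NE}(\widehat M)=Z\times Z$. The matrix $M$ is also bordered, with

$$C'=C+\tau\Theta,\qquad B'=[B+\tau\Theta B,\ B-\tau\Theta B],\qquad B'^\top x^0=(m,m)>0.$$

Both $C$ and $\Theta$ are positive semidefinite. So $\ker C'$ consists of the block-constant vectors whose block masses are proportional to $\mu$, namely the multiples of $x^0$. Thus $(x^0,x^0)$ is the unique equilibrium of $M$, and $D=\sqrt2\max_{x\in Z}\|x-x^0\|$. By (2),

$$\Big|D-\sqrt2\max_{p\in P_b}\|p-p^0\|\Big|\le4\sqrt2\,\zeta\le2/n .$$

On $\Pi$ we have $\|p-p^0\|^2=\|p\|^2-1/(K|\Sigma|)$. If the table is complete, then $p^u\in P_b$ and $\|p^u\|^2=1/K$. If it is $\theta$-sound, every $p\in P_b$ satisfies, for some $a\in Q$,

$$\|p\|^2\le\langle a/K+2p^0,\,p\rangle\le\frac\theta K+\frac2{K|\Sigma|}.$$

These give the two stated bounds. □

### A.6 Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** We may assume $\gamma<1$. Since $\delta\le1/5$, both cases have $R\ge4$. Start with a $q$-CNF formula with $N$ variables and $O(N)$ clauses.

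For (a), apply Lemmas 4.5 and 4.6(a) with $K=3(R-1)$ and $\theta=1/3+\varepsilon$. The rank is $K+2=3R-1$. An unsatisfiable formula gives $D\le1/n$. A satisfiable one gives

$$D\ge(2/3-2\varepsilon-1/n)\sqrt{2/K}.$$

As $\varepsilon\to0$ and $n\to\infty$, this tends to $\sqrt{8/(27(R-1))}$. The limit exceeds $\delta$ because $R-1<8/(27\delta^2)$. A small fixed $\varepsilon$ gives the required gap for large $N$.

For (b), apply Lemmas 4.5 and 4.6(b) with $K=4(R-1)$ and $\theta=1/4+\varepsilon$. The unsatisfiable and satisfiable bounds tend to $\frac12\sqrt{2/K}$ and $\sqrt{2/K}$. Their difference is $1/\sqrt{8(R-1)}>\delta$. Choose a rational $t_\delta$ slightly above the first limit, and then a small fixed $\varepsilon$.

In both cases $n=\Theta(2^{N/R})$. Since $R-\gamma>3$, the reduction takes time $O(n^{R-\gamma})$. An algorithm as in the theorem would therefore decide the formula in time $O(2^{(1-\gamma/R)N})$.

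The sparsification lemma (Impagliazzo et al., 2001) states that, for any $q$ and $\eta>0$, a $q$-CNF formula can be written in time $2^{\eta N}\operatorname{poly}(N)$ as a disjunction of at most $2^{\eta N}$ $q$-CNF formulas, each with $O_{q,\eta}(N)$ clauses. Taking $\eta=\gamma/(2R)$ decides $q$-SAT in time $2^{(1-\gamma/(2R))N}\operatorname{poly}(N)$ for every $q$, contradicting SETH.

The reduction is deterministic and maps unsatisfiable formulas to close pairs. Running a nondeterministic closeness test on every disjunct would therefore contradict nondeterministic SETH. □

**Proof of Theorem 4.3.** We use the standard form of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a biregular bipartite graph with a map $\pi_{bv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies the edge if this map sends the label of its left endpoint $b$ to the label of its right endpoint $v$. For every $\theta>0$, there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\theta$ fraction of edges. Duplicating left labels ensures $|\Sigma|\ge1/\theta$.

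Let $[K]$ be the left vertices. In the score table, let $\alpha=v$ range over right vertices, $g$ over $\Sigma'$, and $\beta$ over positions in the neighbor list of $v$. The index $c$ takes one value. If $b$ is the $\beta$-th neighbor of $v$, set

$$a_{vg\beta c}=K\cdot\mathbf 1_{\{b\}\times\pi_{bv}^{-1}(g)} .$$

Then $s(p^u)$ is the largest fraction of edges satisfiable with left labeling $u$. In the unsatisfiable case the table is therefore $\theta$-sound, by convexity.

In the satisfiable case, choose $g$ according to a satisfying labeling with left part $u$. Biregularity makes $b$ uniform, so the resulting $a\in Q$ has $a(b,u_b)=1$ for all $b$. The table is complete.

Apply Lemma 4.6(a) with rational $\varepsilon=\theta\le\xi/12$. Since $1/n\le\theta$, the satisfiable case has $D_1\ge4(1-3\theta)\ge4-\xi$. The other case has $D_1\le1/n$. Certificates for the latter would place coNP inside NP. □

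## Conclusion

Set fidelity can be audited for every pair of games in the Euclidean metric. Under SETH the exponent of this task is $8/(27\delta^2)+O(1)$, and it is $1/(8\delta^2)+O(1)$ when the original equilibrium is unique. In $\ell_1$, even a nearly maximal displacement is NP-hard to detect.

These are worst-case statements about constructed games. Some degeneracy is unavoidable, since two unique equilibria can simply be computed and compared. The truncation rank is constant in Theorem 4.2(a), but grows with the instance in Theorems 4.2(b) and 4.3. We have not determined the additive constant in the exponent, and the dependence of our algorithm's prefactor on $\delta$ is large.
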